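# The Query Complexity of Learning a Graph in Two Rounds Without Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-round algorithms that learn a graph with $n$ vertices and at most $m$ edges from edge-detecting queries and never err. Abasi and Bshouty showed that $O(m^2\log n)$ queries suffice. For $m=n^\theta$ with fixed $0<\theta<1/2$, their lower bounds are $\Omega(m^{4/3})$ for Las Vegas algorithms and $\Omega(m^2)$ for deterministic algorithms.

We prove that in this range the query complexity is $\Theta(m^2\log^{1/3}n)$ for both kinds of algorithm. For $\sqrt n\le m\le n^2/4$ it is $\Theta((mn)^{2/3})$, and we also determine it in the transition between the two ranges. For $m=n^{o(1)}$ we give upper and lower bounds of the same form in terms of non-adaptive group testing.

We then consider a learner that knows the exact number of edges. The deterministic bounds do not change, but randomness now helps. We determine the Las Vegas complexity for all $2\le m\le n^2/4$. For $m=n^\theta$ as above it is $\Theta(m^2\log\log n)$.

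**Keywords:** Graph Learning, Edge-Detecting Queries, Las Vegas Algorithm, Lower Bounds, Disjunct Families.

## 1 Introduction

An edge-detecting query to a hidden graph $G=(V,E)$ is a set $Q\subseteq V$, and its answer tells whether $Q$ spans an edge. The learner knows $V$, with $|V|=n$, and has to find $E$. The model comes from pooled experiments, such as multiplex PCR, that reveal whether some two substances in a mixture react [3, 4]. Such experiments are slow but can be run in parallel, so the number of rounds matters as well as the number of queries.

For group testing, two rounds are as good as full adaptivity up to a constant factor, even for deterministic algorithms [9]. For graphs with $m$ edges, Angluin and Chen [5] gave a randomized algorithm with a constant number of rounds and nearly $m\log n$ queries. For fixed $m$, D'yachkov et al. [12] showed that two rounds attain the counting bound on almost all graphs.

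The work closest to this paper is that of Abasi and Bshouty [1]. They showed that $O(m^{4/3}\log n)$ queries suffice for a two-round Monte Carlo algorithm and for a three-round Las Vegas algorithm. For two rounds without error they proved three bounds:

- the upper bound $O(m^2\log n)$;
- the deterministic lower bound $\Omega(m^2\log n/\log m)$;
- the Las Vegas lower bound $\Omega(m^{4/3}(\log n/\log m)^{1/3})$, for $\log n<m=o(\sqrt n)$.

We know of no later improvement of these three bounds.

We show that the right exponent for Las Vegas algorithms is $2$. Thus allowing a small error, or a third round, saves a polynomial factor. For $m\ge n^{\epsilon}$ we determine both complexities up to a constant factor, and none of the three bounds above is tight.

The answer contains a cube root for the following reason. Let $m\le\sqrt n$ and
$$L=\log(4+n/m^2).$$
With about $m^2L/k^2$ queries, the first round can leave only about $k$ vertices with unresolved neighbourhoods, and no first round of this size does better. Any one of these vertices might carry all the edges not yet seen. A learner that never errs must therefore pay, for each of them, the cost $T(n,m)$ of non-adaptive group testing with $m$ defectives. Balancing the two rounds gives $(mT(n,m))^{2/3}L^{1/3}$.

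If the number of edges is known exactly, a randomized learner has another option. It can use the first round to prove that few edges remain unseen. We show that this reduces the factor $L^{1/3}$ to $\log L$ when $m\ge n^\epsilon$, and no further.

We count queries only. Our algorithms use the probabilistic method and exhaustive search. The two tables below summarize the results, with $\epsilon>0$ and $0<\theta<1/2$ fixed.

### 1.1 Results for at Most $m$ Edges

| Range | Algorithm | Bounds in [1] | This paper |
|---|---|---|---|
| $m=n^\theta$ | Las Vegas | $\Omega(m^{4/3})$, $O(m^2\log n)$ | $\Theta(m^2\log^{1/3}n)$, Cor. 3 |
| $m=n^\theta$ | Deterministic | $\Omega(m^2)$, $O(m^2\log n)$ | $\Theta(m^2\log^{1/3}n)$, Cor. 3 |
| $n^\epsilon\le m\le\sqrt n$ | Both | $O(m^2\log n)$ | $\Theta(m^2L^{1/3})$, Cor. 3 |
| $\sqrt n\le m\le n^2/4$ | Both | $O(m^2\log n)$ | $\Theta((mn)^{2/3})$, Thms. 1 and 5 |
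| $2\le m\le n^\theta$ | Both | $\Omega\big(\frac{m^2\log n}{\log m}\big)$, deterministic only | $\Omega\big(\frac{m^2\log n}{\log^{2/3}m}\big)$, Cor. 3 |

### 1.2 Results for Exactly $m$ Edges

| Range | Deterministic (Thms. 1, 2, 5) | Las Vegas (Thms. 1, 4, 5) |
|---|---|---|
| $m=n^\theta$ | $\Theta(m^2\log^{1/3}n)$ | $\Theta(m^2\log\log n)$ |
| $2\le m\le\sqrt n$ | same bounds as in Section 1.1 | $\Theta(m^2\log\min\{m,L\}+m\log n)$ |
| $\sqrt n\le m\le n^2/4$ | $\Theta((mn)^{2/3})$ | $\Theta((mn)^{2/3})$ |

## 2 Definitions and Preliminary Results

Graphs are simple and have vertex set $V=[n]$. Logarithms are to base $2$. Throughout, $n$ exceeds a large absolute constant and $2\le m\le n^2/4$. Implied constants are absolute unless we say otherwise. An *$m$-graph* is a graph with at most $m$ edges, and $e(H)$ is the number of edges of $H$. A query is *positive* if it contains an edge of the target, and *negative* otherwise.

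A deterministic two-round algorithm asks a fixed family of queries, then a second family that depends on the answers, and then outputs the target. A two-round *Las Vegas* algorithm is a distribution over such algorithms, each correct on every target. Its cost is the maximum over targets of the expected number of queries.

We write $\mathrm{Det}$ and $\mathrm{LV}$ for the optimal costs when the targets are the $m$-graphs. We write $\mathrm{Det}_=$ and $\mathrm{LV}_=$ when the targets have exactly $m$ edges. Of these four functions of $n$ and $m$, the smallest is $\mathrm{LV}_=$ and the largest is $\mathrm{Det}$.

The answer sequences of a correct deterministic algorithm form a prefix code for the targets. Averaging over a uniform target gives the counting bound
$$\mathrm{LV}_=\ \ge\ \log\binom{\binom n2}{m}=\Omega(m\log n)\qquad(m\le\sqrt n).\tag{1}$$

As in [1, 5], the *candidate graph* $H$ consists of the pairs that lie in no negative query of the first round. It contains the target, and additional queries can only shrink it.

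### 2.1 Preliminary Results for Disjunct Families

A family of subsets of a set $Z$ is *$d$-disjunct* if, for every $x\in Z$ and every $S\subseteq Z\setminus\{x\}$ with $|S|\le d$, some member contains $x$ and avoids $S$. Let $T(N,d)$ be the least size of such a family when $|Z|=N$. Non-integer arguments are rounded up. The function $T$ is non-decreasing in both arguments.

The following bounds are classical [10, 11, 13, 14]. The first is due to Bassalygo (see [11]), and the last to Kautz and Singleton [14].

**Lemma 1.** *For $N\ge2$ and $d\ge1$:*

1. *$T(N,d)\ge\min\{N,d^2/2\}$ and $T(N,d)=\Omega\big(\min\{N,\ d^2\log N/\log(d+1)\}\big)$.*
2. *$T(N,d)=O(d^2\log N)$ and $T(N,d)=O\big(d^2\lceil\log N/\log(d+1)\rceil^2\big)$.*

For $m\le\sqrt n$ define
$$T^+=T(n,m),\qquad T^-=T(m\sqrt n/400,\ m/5).$$
Then
$$\Omega(m^2\log n/\log m)\le T^-\le T^+\le O(m^2L).\tag{2}$$
The first inequality uses $\log n/\log m\le2+2\log(\sqrt n/m)=O(\sqrt n/m)$. For the last, $L\ge\frac15\log n$ when $m\le n^{2/5}$, and $T^+=O(m^2)$ when $m>n^{2/5}$.

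We also need a version of the known relation between separable and disjunct families [8, 14].

**Lemma 2.** *Let $|Z|\ge2d+2$, and let $\mathcal F$ be a family of subsets of $Z$. Suppose that no two $(2d+1)$-subsets of $Z$ meet exactly the same members of $\mathcal F$. Then $|\mathcal F|\ge T(|Z|-d-1,d)$.*

**Proof.** Suppose not. Then $\mathcal F$ is not $d$-disjunct, so there are $x$ and $S_x\not\ni x$, with $|S_x|\le d$, such that every member containing $x$ meets $S_x$. The restriction of $\mathcal F$ to $Z\setminus(S_x\cup\{x\})$ is not $d$-disjunct either, and this gives a second such pair $y,S_y$ inside that set.

Extend $S_x\cup S_y$ to a $2d$-subset $S$ of $Z\setminus\{x,y\}$. Both $S\cup\{x\}$ and $S\cup\{y\}$ meet exactly the members that $S$ meets, a contradiction. ∎

## 3 Two-Round Learning with at Most $m$ Edges

In this section we first give the deterministic algorithm and then prove the lower bound for $m\le\sqrt n$. The lower bound for $m\ge\sqrt n$ holds even when the number of edges is known exactly, and we prove it in Section 4.2.

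### 3.1 Upper Bound for Deterministic Algorithms

We begin with the second round.

**Lemma 3.** *Given the candidate graph $H$ and any $W\subseteq V$, the target $m$-graph can be learned in one more round with $|W|\,T(n,m)+e(H-W)$ queries.*

**Proof.** Ask every edge of $H-W$. For each $w\in W$, ask $Q\cup\{w\}$ for all members $Q$ of an optimal $m$-disjunct family on $V$.

Suppose $\{w,u\}$ is not an edge. Choose from every edge an endpoint outside $\{w,u\}$. Some $Q$ contains $u$ and avoids all the chosen endpoints, so $Q\cup\{w\}$ is negative. Hence every non-edge at $w$ is identified. ∎

The first round has two parts. The first part settles almost everything away from a small set of vertices. It combines the treatment of low degrees in [5] with the union bound in [1, Section 5.1].

**Lemma 4.** *For every integer $D\ge\sqrt m$ there is a family of $O(D^2\log(n^2/m))$ queries with the following property. For every target $m$-graph there is a set $W_0$ with $|W_0|\le4m/D$ and $e(H-W_0)\le2m$.*

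**Proof.** Call $(G,F)$ *relevant* if $G$ is an $m$-graph, $F$ is a set of exactly $m$ non-edges of $G$, and every endpoint of a pair in $F$ has degree at most $D$ in both $G$ and $F$.

Let $Q$ contain each vertex independently with probability $p=1/(8D)$. For $f\in F$, the probability that $Q$ contains $f$ and no other edge of $G\cup F$ is at least
$$p^2(1-4Dp-2mp^2)\ge p^2/4.$$
These $m$ events are disjoint. So with probability at least $m/(256D^2)$, the query $Q$ is negative for $G$ and contains a pair of $F$.

There are fewer than $(en^2/m)^{2m}$ relevant pairs. Hence some family of $\lceil512D^2\ln(en^2/m)\rceil$ queries contains such a query for each of them. With this family, $F\not\subseteq H$ whenever $G$ is the target and $(G,F)$ is relevant.

Let $W_1$ be the set of vertices of degree more than $D$ in $G$. Let $F$ be an inclusion-maximal set of edges of $H-W_1$ that are not in $G$ and form a graph of maximum degree at most $D$. Then $|F|<m$, since any $m$ of its edges would give a relevant pair. Let $W_2$ be the set of vertices of degree $D$ in $F$, and put $W_0=W_1\cup W_2$. Then $|W_0|\le4m/D$. By maximality, every edge of $H-W_0$ is in $G$ or in $F$. ∎

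The second part bounds the degrees in $H$ of the vertices of $W_0$. Lines of a finite plane have been used as queries before [4]. We need about as many blocks as a plane of order $P$ has lines, but on $P^3$ points, with every pair covered a positive and bounded number of times. We use the device of two cubics in characteristic $3$, which comes from the blocking sets of Bruen and Fisher [6].

Let $P\ge3$ be a power of $3$, and let $\nu$ be a non-square in $\mathbb F_P$. Let $\Phi$ be the following list of $2P+1$ linear forms in $z\in\mathbb F_P^3$, with repetitions kept:
$$z_1,\qquad\text{and}\qquad\mu x^3z_1+xz_2+z_3\quad(\mu\in\{1,\nu\},\ x\in\mathbb F_P).$$
A *block* is a level set of one of these forms. Counted with multiplicity, there are $(2P+1)P$ blocks, each of size $P^2$.

**Lemma 5.** *Any two distinct points of $\mathbb F_P^3$ lie together in at least one and at most four blocks.*

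**Proof.** We count the forms that vanish at the difference $z\neq0$ of the two points.

If $z_1=0$, the first form vanishes, and for each $\mu$ at most one further form does.

If $z_1\ne0$, the map $x\mapsto\mu z_1x^3+z_2x$ is additive. It has a nontrivial kernel only if $-z_2/(\mu z_1)$ is a nonzero square. So it is a bijection for at least one $\mu$, and for this $\mu$ exactly one form vanishes. For the other $\mu$ at most three do. ∎

**Lemma 6.** *Let $P$ be a power of $3$ with $P^3\ge2n$, and let $r\ge1$ be an integer. There is a family of $O(rP^2)$ queries with the following property. For every target $m$-graph and every set $W_0$ with $|W_0|\le4\sqrt m$, there are numbers $\kappa_v\ge0$ such that*
$$\sum_{v\in W_0}\kappa_v\le\frac{72m}{P}\qquad\text{and}\qquad\deg_H(v)\le2n\kappa_v^{\,r}+6rP\quad(v\in W_0).$$

**Proof.** Take independent uniformly random injections $\pi_1,\dots,\pi_r:V\to\mathbb F_P^3$. The queries are the preimages of all blocks under all the $\pi_i$.

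Fix $v\in V$ and sublists $K_1,\dots,K_r$ of $\Phi$. Say that $u\ne v$ *survives* if, for every $i$, some $\varphi\in K_i$ satisfies $\varphi(\pi_i(u))=\varphi(\pi_i(v))$. Let $X$ be the number of survivors.

Expose the images of $v$ first, and then those of the other vertices one vertex at a time. Given the past, the $r$ images of the next vertex are independent, and each is uniform on at least $P^3/2$ points. So that vertex survives with conditional probability at most
$$\beta=\prod_{i=1}^r\frac{2|K_i|}{P}.$$
Thus $\mathbf E[2^X]\le(1+\beta)^n\le2^{2n\beta}$, and $\Pr[X>2n\beta+6rP]\le2^{-6rP}$. The number of choices of $(v,K_1,\dots,K_r)$ is $n2^{(2P+1)r}<2^{6rP}$. We can therefore fix the injections so that $X\le2n\beta+6rP$ for every choice.

Now take a target and a set $W_0$. Let $K_i(v)$ consist of the forms whose block through $\pi_i(v)$ has a positive preimage under $\pi_i$. Put
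$$\kappa_v=\frac1r\sum_{i=1}^r\frac{2|K_i(v)|}{P}.$$
By Lemma 5, every neighbour of $v$ in $H$ survives for these lists. The AM–GM inequality gives $\beta\le\kappa_v^{\,r}$, and the degree bound follows.

For the sum, fix $i$. By Lemma 5, at most $4m$ blocks have a positive preimage. If a block contains $w$ points of $\pi_i(W_0)$, then $w\le1+\binom w2$. Summing over these blocks and using Lemma 5 again,
$$\sum_{v\in W_0}|K_i(v)|\le4m+4\binom{|W_0|}{2}\le36m.$$
Averaging over $i$ completes the proof. ∎

For $m\le\sqrt n$ the two parts combine as follows.

**Lemma 7.** *Let $m\le\sqrt n$, and let $k$ be a real number with $1\le k\le\min\{L,\sqrt m\}$. There is a family of $O(m^2L/k^2)$ queries such that, for every target $m$-graph,*

1. *$H$ has a vertex cover of size at most $6m$;*
2. *there is a set $W$ with $|W|\le144k$ and $e(H-W)=O(m^2)$.*

**Proof.** In both cases below we use Lemma 4. Its set $W_0$, together with one endpoint of each edge of $H-W_0$, is a vertex cover of size at most $4\sqrt m+2m$. This gives item 1.

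If $m\le n^{2/5}$, then $L=\Theta(\log n)$. Use Lemma 4 with $D=\lceil m/k\rceil$, and take $W=W_0$.

If $m>n^{2/5}$, let $P$ be the least power of $3$ that is at least $m/k$. Since $k\le L=O(\log n)$ and $n$ is large, $P^3\ge2n$. Use Lemma 4 with $D=\lceil\sqrt m\rceil$ and Lemma 6 with $r=\lceil2L\rceil$. The number of queries is $O(m\log n+rP^2)=O(m^2L/k^2)$.

Put $W=\{v\in W_0:\kappa_v>1/2\}$. Since $\sum_v\kappa_v\le72k$, we have $|W|\le144k$. For $v\in W_0\setminus W$ we have $\kappa_v^{\,r}\le2^{1-r}\kappa_v$, so
$$e(H-W)\le2m+288\,kn\,2^{-2L}+24rP\sqrt m.$$
This is $O(m^2)$, because $n2^{-L}\le m^2$, $k2^{-L}\le1$, and $rP\sqrt m=O(m^{3/2}\log n)$. ∎

**Theorem 1.** *If $m\le\sqrt n$, then $\mathrm{Det}=O\big((mT^+)^{2/3}L^{1/3}\big)$. If $m\ge\sqrt n$, then $\mathrm{Det}=O((mn)^{2/3})$.*

**Proof.** Let $m\le\sqrt n$, and put $k_0=(m^2L/T^+)^{1/3}$. By (2), $k_0=\Omega(1)$ and $k_0=O(\min\{L,\log m\}^{1/3})$. So Lemma 7 applies with some $k=\Theta(k_0)$. The learner finds a suitable $W$ from $H$ and applies Lemma 3. The total number of queries is
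$$O(m^2L/k^2+kT^++m^2)=O\big((mT^+)^{2/3}L^{1/3}\big).$$

Let $m\ge\sqrt n$, and let $P$ be the least power of $3$ that is at least $(mn)^{1/3}$. Then $P^3\ge2n$ and $P\ge\sqrt m$. Use Lemma 4 with $D=\lceil\sqrt m\rceil$ and Lemma 6 with $r=1$. This takes $O(m\log(n^2/m)+P^2)=O((mn)^{2/3})$ queries, and it leaves
$$e(H)\le2m+144\,mn/P+24P\sqrt m=O((mn)^{2/3}).$$
The second round asks every edge of $H$. ∎

### 3.2 Lower Bound for Las Vegas and Deterministic Algorithms

We take two ideas from [1, Section 4.5]. One is to join a random vertex to all of a fixed set, so that few queries say anything about its other neighbours. The other is to count the answer vectors of those queries.

In [1], the edges that the second round must find are planted in advance, and all of them must escape the first round. This limits their number. We plant no such edges. Instead, we use the fact that the second round must work for every graph consistent with the first. We also hide several centres, and charge the same unused edges to each of them.

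Put $b=\lfloor n/16\rfloor\ge n/17$, and let $1\le k\le D\le b/4$ be integers. A *$(k,D)$-gadget* is the following random graph on fixed disjoint sets $A$ and $B$, with $|A|=D$ and $|B|=b$.

1. Independently for each $v\in A$, choose a uniform $D$-subset $S_v$ of $B$, and then a uniform $D$-subset $S'_v$ of $B\setminus S_v$.
2. Independently, choose a uniform $k$-subset of $A$. Its elements are the *centres*.
3. Join each centre $v$ to every vertex of $(A\setminus\{v\})\cup S_v\cup S'_v$.

The number of edges does not depend on the random choices, and it is at most $3kD$. Two disjoint gadgets leave at least $4n/5$ vertices unused, and these span more than $n^2/4$ pairs. So we can *pad* one or two gadgets with a fixed graph on the unused vertices to reach any larger number of edges up to $m$.

Fix a first round of at most $q$ queries. A query $Q$ is *private to* $v\in A$ if $Q\cap A=\{v\}$. Define
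$$Z_v=\{x\in B\setminus S_v:\ \text{every first-round query that is private to $v$ and contains $x$ meets }S_v\}.$$
If $v$ is a centre and $x\in Z_v$, then a first-round query that contains $v$ and $x$ also contains an edge from $v$ to $A\cup S_v$. This proves the following.

**Fact 1.** *Adding or deleting any set of pairs $\{v,x\}$, with $v$ a centre and $x\in Z_v$, changes no first-round answer. This holds whatever the graph is outside $A\cup B$.*

Call a number $\rho$ *admissible* for $D$ and $q$ if
$$4D/b\le\rho\le2^{-1-2q/D^2}.$$
Fix an admissible $\rho$, and call $v\in A$ *blind* if $|Z_v|\ge\rho b-D$.

**Lemma 8.** *The expected number of blind centres is at least $k/4$.*

**Proof.** A query is private to at most one vertex. So at least half of the vertices $v\in A$ have $\ell\le2q/D$ private queries in the first round. Fix such a $v$.

Let $\alpha(S_v)\in\{0,1\}^\ell$ have a $1$ for each of these queries that meets $S_v$. For $\alpha\in\{0,1\}^\ell$, let $Y(\alpha)$ be the set of vertices of $B$ that lie in none of the queries marked $0$. Then $Y(\alpha(S_v))=S_v\cup Z_v$. In particular,
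$$\Pr[\alpha(S_v)=\alpha]\le\Pr[S_v\subseteq Y(\alpha)]\le(|Y(\alpha)|/b)^D.$$
Summing over all $\alpha$ with $|Y(\alpha)|<\rho b$ gives
$$\Pr[v\text{ is not blind}]\le2^\ell\rho^D\le2^{-D}\le1/2.$$
The centres are chosen independently of the sets $S_v$, and the lemma follows. ∎

**Lemma 9.** *Consider a deterministic two-round algorithm, with the first round above, that is correct on all graphs with exactly $m$ edges. Let $d\ge1$ be an integer with $2d+1\le\rho b/4$. Let $G$ have exactly $m-(2d+1)$ edges, and let it consist of an outcome of the gadget with $s$ blind centres and a graph outside $A\cup B$. Then, on receiving the first-round answers of $G$, the algorithm asks at least $s\,T(\rho b/4,d)$ queries in the second round.*

**Proof.** Let $v$ be a blind centre, and put $Z=Z_v\setminus S'_v$. Then $|Z|\ge\rho b-2D\ge\rho b/2\ge2d+2$.

For a $(2d+1)$-subset $X$ of $Z$, let $G_X$ be $G$ with all the edges from $v$ to $X$ added. Each $G_X$ has exactly $m$ edges. By Fact 1, it gives the same first-round answers as $G$. So the second round must distinguish all the graphs $G_X$.

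A query that omits $v$ has the same answer on all of them. So does a query that contains $v$ and another vertex of $A$. The answer to a query $Q$ that is private to $v$ depends on $X$ only through whether $Q$ meets $X$. Thus the sets $Q\cap Z$, for the second-round queries $Q$ private to $v$, satisfy the hypothesis of Lemma 2. Their number is at least
$$T(|Z|-d-1,d)\ge T(\rho b/4,d).$$
No query is private to two centres, so these bounds add. ∎

We will use the following choice of $\rho$ twice.

**Fact 2.** *If $D\le m\le\sqrt n$ and $q\le D^2L/4$, then $\rho=m/(5\sqrt n)$ is admissible, and $\rho b/4\ge m\sqrt n/400\ge m$.*

Indeed, $2^{-1-2q/D^2}\ge\frac12(4+n/m^2)^{-1/2}\ge m/(2\sqrt{5n})\ge\rho$. The other inequalities hold because $b\ge n/17$ and $n$ is large.

**Theorem 2.** *If $m\le\sqrt n$, then both $\mathrm{LV}$ and $\mathrm{Det}_=$ are $\Omega\big((mT^-)^{2/3}L^{1/3}\big)$.*

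**Proof.** For bounded $m$ the claim follows from (1) and (2), so assume that $m$ exceeds a large constant. Let $q$ be $\mathrm{LV}$ or $\mathrm{Det}_=$, and put
$$k=\big\lceil(m^2L/T^-)^{1/3}\big\rceil,\qquad D=\lfloor m/(6k)\rfloor,\qquad d=\lceil m/5\rceil.$$
By (2), the rounding changes $k$ by at most a constant factor, and $k=O(\log^{1/3}m)$. So $k\le D$, and both $D^2L$ and $kT^-$ are $\Theta((mT^-)^{2/3}L^{1/3})$. It therefore suffices to show that $q\le D^2L/4$ implies $q\ge kT^-/4$.

Take $\rho$ from Fact 2. We have $3kD\le m/2$ and $2d+1\le m/2$. Let $G$ be a random $(k,D)$-gadget, padded to exactly $m-(2d+1)$ edges.

Suppose $q=\mathrm{LV}$. Then $G$ is a legal target. Fix the seed of an optimal algorithm so that its average cost on $G$ is at most $q$. The first round is now fixed and has at most $q$ queries. By Lemmas 8 and 9, the average size of the second round is at least $kT^-/4$.

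Suppose $q=\mathrm{Det}_=$, and take an optimal algorithm. By Lemma 8, some outcome $G$ has at least $k/4$ blind centres. By Lemma 9, its first-round answers lead to a second round of at least $kT^-/4$ queries. The legal targets $G_X$ from the proof of that lemma give these same answers. ∎

**Corollary 3.** *Let $q$ be any of $\mathrm{LV}$, $\mathrm{Det}$ and $\mathrm{Det}_=$.*

1. *For all $m\le\sqrt n$ we have $q=\Omega\big(m^2(\log n/\log m)^{2/3}L^{1/3}\big)$.*
2. *For $n^\epsilon\le m\le\sqrt n$ we have $q=\Theta(m^2L^{1/3})$, with constants depending only on $\epsilon$.*
3. *The bound $q=\Omega(m^2\log n)$ holds for every $m$ and all sufficiently large $n$ if and only if $T(N,d)=\Omega(d^2\log N)$ holds for every $d$ and all sufficiently large $N$.*

**Proof.** Item 1 follows from Theorem 2 and (2). For $m\ge n^\epsilon$, Lemma 1 gives $T^+=O(m^2/\epsilon^2)$, so Theorem 1 gives item 2. In item 3, Theorem 2 gives "if" and Theorem 1 gives "only if". ∎

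## 4 Two-Round Learning with Exactly $m$ Edges

The Las Vegas bound in Theorem 2 uses targets with fewer than $m$ edges. In this section we show that it fails without them, and we find the bound that replaces it. Put
$$\lambda=\min\{m,L\}\ge2.$$

### 4.1 Upper Bound for Las Vegas Algorithms

As in [1, Section 4.4], we hash the vertices into buckets. Here the purpose is to obtain a proof that most of the $m$ edges have been located.

Let $0<\eta\le1/2$ and $M=\lceil4m/\eta\rceil$. Choose $h:V\to[M]$ uniformly at random, and call $V_i=h^{-1}(i)$ a *bucket*. Put $t=\lceil48m^2\ln(1/\eta)\rceil$ and $p=1/(2m)$. The *bucket queries* are $2t$ independent unions of buckets, each of which includes every bucket independently with probability $p$.

For $i\ne j$, call $\{i,j\}$ *certified* if there is a positive first-round query $Q$ such that every edge of $H$ inside $Q$ joins $V_i$ to $V_j$. In that case the target certainly has an edge between $V_i$ and $V_j$. Let $\sigma\ge0$ be $m$ minus the number of certified pairs. The learner knows $\sigma$, and additional first-round queries cannot increase it.

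**Lemma 10.** *For every target with exactly $m$ edges, $\mathbf E[\sigma]=O(\eta m)$.*

**Proof.** Call a bucket *occupied* if it contains a non-isolated vertex. At most $2m$ buckets are occupied. Fix an edge $\{u,v\}$. With probability at least $1-4m/M\ge1-\eta$, each of $u$ and $v$ is the only non-isolated vertex in its bucket. Condition on such an $h$, and put $i=h(u)$ and $j=h(v)$.

Let $J$ be a set of one or two buckets. Say that a query *selects* $J$ if it includes $J$ and no occupied bucket outside $J$. A bucket query does so with probability at least $p^2(1-p)^{2m}\ge1/(16m^2)$. So the probability that none of $t$ bucket queries selects $J$ is at most $\eta^3$.

Except with probability $\eta^3$, one of the first $t$ queries selects $\{V_i,V_j\}$. Let $Q$ be the first that does. It is positive. Given that $Q$ exists, it still includes each unoccupied bucket independently with probability $p$. So the number $s$ of its buckets satisfies $\mathbf E[s^2]=O((1+Mp)^2)=O(\eta^{-2})$.

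Let $J\ne\{V_i,V_j\}$ be a set of one or two buckets of $Q$. These buckets contain at most one non-isolated vertex in total, so a query that selects $J$ is negative. There are at most $s^2$ such sets $J$. Except with probability $\mathbf E[s^2]\,\eta^3=O(\eta)$, each of them is selected by one of the last $t$ queries. In that case $Q$ certifies $\{i,j\}$.

Thus each edge satisfies all these conditions with probability $1-O(\eta)$. Distinct edges that satisfy them give distinct certified pairs. ∎

**Theorem 4.** *If $m\le\sqrt n$, then $\mathrm{LV}_==O(m^2\log\lambda+m\log n)$.*

**Proof.** *Case $L>\sqrt m$.* Here $\log m\le2\log\lambda$. The first round consists of the $O(m^2\log m)$ bucket queries with $\eta=m^{-3}$.

If $\sigma=0$, then each certified pair $\{i,j\}$ holds exactly one edge, and there are no other edges. For each bit position, ask $V_i$ together with the vertices of $V_j$ whose label has a $1$ in that position. This identifies the endpoint in $V_j$, and the symmetric queries identify the endpoint in $V_i$. The second round has $O(m\log n)$ queries.

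By Lemma 10, $\sigma\ge1$ has probability $O(m^{-2})$. In that event we run a deterministic non-adaptive algorithm that learns every $m$-graph with $O(m^3\log n)$ queries [7]. This adds $O(m\log n)$ to the expected cost.

*Case $L\le\sqrt m$.* Here $\lambda=L$. The first round consists of the bucket queries with $\eta=L^{-4}$ and the family of Lemma 7 with $k=L$. It has $O(m^2\log L)$ queries.

From $H$ the learner finds a vertex cover $U$ with $|U|\le6m$, and a set $W$ with $|W|=O(L)$ and $e(H-W)=O(m^2)$. The set $I=V\setminus(U\cup W)$ is independent in the target. Put $g=\lceil m/L^2\rceil\le2m/L^2$.

If $\sigma>g$, apply Lemma 3. By (2) this takes $O(m^2L^2)$ queries. By Lemma 10 and Markov's inequality, it happens with probability $O(\eta m/g)=O(L^{-2})$. So it adds $O(m^2)$ to the expected cost.

If $\sigma\le g$, ask every edge of $H-W$, and every pair with one vertex in $W$ and the other in $U\cup W$. These are $O(m^2)$ queries. It remains to find, in the same round, the neighbours in $I$ of each $w\in W$.

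Partition the buckets into at most $\lceil m/g\rceil$ groups, each containing at most $g$ buckets $V_j$ for which $\{h(w),j\}$ is certified. Fix a group, and let $R$ be the part of $I$ that lies in its buckets. At least $m-\sigma-g$ certified pairs are not of the form $\{h(w),j\}$ with $V_j$ in the group. Each of them holds an edge that does not join $w$ to $R$. Hence $w$ has at most $g+\sigma\le2g$ neighbours in $R$. Since $R$ is independent, the queries $\{w\}\cup Q$, for $Q$ in a $2g$-disjunct family on $R$, identify these neighbours.

By Lemma 1, $T(n,2g)=O(g^2L)$. Indeed, either $m\le n^{2/5}$ and $L=\Theta(\log n)$, or $g\ge n^{1/3}$. Summing over all $w\in W$ and all groups, the number of these queries is
$$O\big(L\cdot(m/g)\cdot g^2L\big)=O(mgL^2)=O(m^2).$$
In both cases, every branch outputs the target. ∎

### 4.2 Lower Bound for Las Vegas Algorithms

The target must now use all $m$ edges. We add a second gadget with many edges whose presence the first round cannot confirm. These edges resemble the disguised items in lower bounds for group testing [2]. The learner must allow for the possibility that all of them are in fact at any one blind centre of the first gadget.

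In the setting of Section 3.2, call an edge $\{v,x\}$ *removable* if $v$ is a centre and $x\in S'_v\cap Z_v$.

**Lemma 11.** *If $\rho$ is admissible and $\rho kD\ge128$, then with probability at least $1/14$ a $(k,D)$-gadget has at least $\rho kD/32$ removable edges.*

**Proof.** The number of blind centres is at most $k$, and by Lemma 8 its mean is at least $k/4$. So it is at least $k/8$ with probability at least $1/7$. Condition on centres and sets $S_v$ for which this holds.

The number of removable edges is now the sum, over the centres, of the independent hypergeometric variables $|S'_v\cap Z_v|$. For a blind centre the mean is $D|Z_v|/(b-D)\ge\rho D/2$. So the sum has mean $\mu\ge\rho kD/16\ge8$ and variance at most $\mu$. By Chebyshev's inequality, it is at least $\mu/2$ with probability at least $1-4/\mu\ge1/2$. ∎

**Lemma 12.** *Let $q=\mathrm{LV}_=$. For $i=1,2$, let $1\le k_i\le D_i$ be integers with $6k_iD_i\le m$, and let $\rho_i$ be admissible for $D_i$ and $q$. Let $d\ge2$ be an integer with*
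$$2d+1\le\min\{\rho_1b/4,\ \rho_2k_2D_2/32\}.$$
*Then $q\ge k_1T(\rho_1b/4,d)/56$.*

**Proof.** The target consists of a $(k_1,D_1)$-gadget and an independent $(k_2,D_2)$-gadget on disjoint vertex sets, padded to exactly $m$ edges. Fix the seed of an optimal algorithm so that its average cost is at most $q$. Its first round then has at most $q$ queries.

We have $\rho_2k_2D_2\ge160$. By Lemma 11, with probability at least $1/14$ the second gadget has $2d+1$ removable edges. In that event, deleting these edges gives a graph with $m-(2d+1)$ edges. By Fact 1, this graph has the same first-round answers as the target. By Lemma 9, the second round then has at least $s\,T(\rho_1b/4,d)$ queries, where $s$ is the number of blind centres of the first gadget.

The variable $s$ is independent of the second gadget, and $\mathbf E[s]\ge k_1/4$ by Lemma 8. Taking expectations gives the bound. ∎

**Theorem 5.** *If $m\le\sqrt n$, then $\mathrm{LV}_==\Omega(m^2\log\lambda+m\log n)$. If $\sqrt n\le m\le n^2/4$, then $\mathrm{LV}_==\Omega((mn)^{2/3})$.*

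**Proof.** Put $q=\mathrm{LV}_=$.

*Case $m\le\sqrt n$.* By (1), it suffices to prove $q=\Omega(m^2\log\lambda)$ when $m$ exceeds a large constant. We may assume that $q\le(m^2\log\lambda)/2000$. Take
$$k_1=\lceil\lambda^{1/4}\rceil,\qquad k_2=1,\qquad D_i=\lfloor m/(6k_i)\rfloor.$$
Since $\lambda\le m$ and $m$ is large, $D_i\ge m/(7k_i)\ge k_i$. Using $k_1\le2\lambda^{1/4}$ and $\log\lambda\le2\sqrt\lambda$, we get
$$\frac{2q}{D_1^2}\le\frac{\sqrt\lambda\,\log\lambda}{5}\le\frac L2,\qquad\frac{2q}{D_2^2}\le\frac{\log\lambda}{16}.$$
So $\rho_1=m/(5\sqrt n)$ is admissible by Fact 2. The number $\rho_2=\frac12\lambda^{-1/16}$ is admissible too, because $\rho_2b\ge n^{31/32}/34\ge4D_2$.

Let $d=\lfloor m\lambda^{-1/16}/1500\rfloor$, which is at least $2$. Then $2d+1\le m\lambda^{-1/16}/500$. This is at most $\rho_2D_2/32$, and by Fact 2 it is at most $\rho_1b/4$. Also $\rho_1b/4\ge m^2/400$. Lemmas 12 and 1 give
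$$q\ge\frac{k_1}{56}\min\Big\{\frac{m^2}{400},\frac{d^2}{2}\Big\}=\Omega(m^2\lambda^{1/8})=\Omega(m^2\log\lambda).$$

*Case $m\ge\sqrt n$.* Let $\gamma=1/1000$, and use for both gadgets
$$D=\lceil\gamma(mn)^{1/3}\rceil,\qquad k=\lceil\gamma m^{2/3}n^{-1/3}\rceil.$$
Since $1\le m^{2/3}n^{-1/3}\le(mn)^{1/3}\le n$ and $n$ is large,
$$k\le D\le n/500\qquad\text{and}\qquad\gamma^2m\le kD\le4\gamma m.$$
If $q>D^2/2$ we are done. Otherwise $\rho=1/4$ is admissible. Let $d=\lfloor\gamma^2\sqrt n/400\rfloor$, which is at least $2$. Then $2d+1\le\gamma^2m/128\le\rho kD/32$, and $2d+1\le b/16$. Lemmas 12 and 1 give
$$q\ge\frac{k}{56}\min\Big\{\frac b{16},\frac{d^2}{2}\Big\}=\Omega(kn)=\Omega((mn)^{2/3}).\qquad∎$$

## 5 Open Problems

1. For $m=n^{o(1)}$, Theorems 1 and 2 inherit the gap between the known bounds on $T$, and Corollary 3 shows that this dependence cannot be avoided. Is $\mathrm{LV}=\Theta(\mathrm{Det})$ in this range too? It would follow from $T^+=O(T^-)$.
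2. Can the bounds of Theorem 1 be attained by a deterministic polynomial-time algorithm?
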